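# How Long Does Optimism Take to Certify a Nearest Neighbor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit-based Monte Carlo optimization finds a nearest neighbor by sampling the point with the smallest lower confidence bound until its confidence interval separates from the others. The existing analysis charges the winning point a full exact evaluation, on the grounds that this rule, UCB1, offers no bound on the pulls of the best arm. We determine what the winner actually costs. We prove that UCB1 does identify the best arm, with no exact evaluation. Its expected stopping time is at most of order $(H\log(H/\delta))^3$, where $H$ is the sum of the inverse squared gaps and $\delta$ is the error probability. On every dataset with a unique nearest neighbor, this time is $\Theta(\log^3(1/\delta))$ as $\delta\to0$. For Gaussian arms we find the stopping time up to constant factors, and it is quadratic in $H$ up to logarithms. UCB1 stops because its intervals widen with time. If the widths are frozen, as in the nearest neighbor algorithm, the winner's cost has a $t^{-1/2}$ tail, and its mean grows like the square root of the dimension.

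## I. Introduction

Choosing the alternative with the most favorable confidence bound is an idea that goes back to Lai and Robbins [2], and its best known form is the UCB1 algorithm of Auer, Cesa-Bianchi and Fischer [3]. Bagaria, Baharav, Kamath and Tse [1] put it to work on the computational problem

$$\operatorname*{argmin}_{i\in[n]}\ \theta_i,\qquad \theta_i=\frac1d\sum_{j=1}^d\rho(x_{0,j},x_{i,j}),$$

of finding the nearest neighbor of $x_0\in\mathbb R^d$. Each point is an arm, and a pull returns its distance to $x_0$ in one random coordinate. Their algorithm, `BMO UCB`, repeatedly selects the arm with the smallest lower confidence bound. It stops when that arm's interval lies below all the others. An arm selected more than $d$ times is evaluated exactly.

Their bound charges each losing point roughly $\Delta_i^{-2}$ pulls, where $\Delta_i$ is its gap in units of the sub-Gaussian constant. It charges the nearest neighbor $2d$, whatever the gaps are. The authors explain why [1, Secs. II-B and VI-A]. A rival's lower bound may come to rest barely above the best mean, and the winner's interval must then shrink to fit in the space that is left. They conclude that UCB1 by itself is not a best-arm identification algorithm.

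We ask how much space is actually left, and hence how many pulls the winner takes. The answer depends on a detail. UCB1 has a $\log t$ in its confidence width, whereas `BMO UCB` has a constant there. Let $H=\sum_i\Delta_i^{-2}$ and $H_4=\sum_i\Delta_i^{-4}$, with sums over the suboptimal arms, and let

$$h=\log(e+H),\qquad L=h+\log(1/\delta).$$

We prove the following.

1. **UCB1 stops.** For sub-Gaussian arms its expected stopping time is $O(H^3L^3)$. It is $O(H^2L^3)$ when the noise is comparable to the sub-Gaussian constant (Theorem 1).
2. **It stops slowly on every dataset.** The factor $\log^3(1/\delta)$ is always present. For two arms, the dependence on the gap runs from $\Delta^{-4}$ to $\Delta^{-6}$ as the noise *decreases* (Theorem 2).
3. **For Gaussian arms** the stopping time has exact order $L^3(H^2/h^2+H_4/h)$ (Theorem 3).
4. **Freezing the widths makes the dimension matter.** For Gaussian arms, `BMO UCB` spends of order $\min\{d,\,H\sqrt d\,\log^{3/2}(nd/\delta)\}$ on the winner, in expectation over its success event (Theorem 4).

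### A. Related work on best-arm identification

The complexity of best-arm identification is $H\log(1/\delta)$ up to logarithmic factors [4], [5], [6]. The confidence-bound algorithms that attain it modify UCB1. LUCB [4] pulls a challenger together with the leader. The lil'UCB algorithm [5] inflates the widths and stops by comparing pull counts.

The closest work is that of Degenne, Nedelec, Calauzènes and Perchet [7]. They sample with intervals $\alpha>1$ times wider than those used for stopping, and their bound on the stopping time diverges as $\alpha\downarrow1$. Here the same intervals serve both purposes. We know of no earlier finite bound in this case.

Yang, Tan and Jin [8] show that identification with asymptotically minimal regret needs $\omega(\log(1/\delta))$ samples. Balagopalan et al. [9] show that some standard algorithms never stop on an event of small probability. The heavy tail in Theorem 4 is different, since it occurs on the success event. Zhan, Han and Zhang [10] ask whether another regret algorithm, Tsallis-INF, identifies the best arm.

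### B. Related work on boundary crossing

The observation that a small overshoot is the obstacle is due to [1], and our bound on suboptimal pulls is the standard one from [3]. Overshoots and ladder heights are classical tools of sequential analysis [11], [12], and renewal arguments have been applied to the regret of UCB [13]. We need estimates that are uniform in the gaps and in the number of arms, so we prove them directly.

### C. Outline

Section II defines the two algorithms and their confidence intervals. Section III treats UCB1 and Section IV treats `BMO UCB`. Section V discusses limitations and Section VI concludes. Appendix A proves the main theorem, Appendix B bounds Gaussian overshoots, and Appendices C and D prove Theorems 3 and 4.

## II. Optimistic Sampling for BMO

### A. Background

There are $n\ge2$ arms. Arm $i$ returns independent copies $X_{i,1},X_{i,2},\dots$ of a $\sigma$-sub-Gaussian variable $X_i$ with mean $\theta_i$, independently across arms. For nearest neighbors, $X_i=\rho(x_{0,J},x_{i,J})$ with $J$ uniform on $[d]$. Arm 1 has the unique smallest mean.

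We shift and scale so that $\theta_1=0$ and $\sigma=1$, and write $\Delta_i=\theta_i$. **Throughout we assume $\Delta_i\le2$.** This is automatic when $\sigma$ is Hoeffding's constant, which is half the range of the coordinate-wise distances. It gives $H\ge(n-1)/4$.

Sums over $i$ run over $i\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\wedge$ and $\vee$ for minimum and maximum.

### B. The algorithms UCB1 and `BMO UCB`

Given a nondecreasing schedule $\ell(t)$, put $w(t)=\sqrt{2\ell(t)}$. Define

$$S_i(m)=\sum_{j\le m}X_{i,j},\qquad z_i(m)=\frac{S_i(m)}{\sqrt m},\qquad \zeta_i(m)=z_i(m)-\Delta_i\sqrt m .$$

In round $t$, an arm with $m_i$ previous pulls has the confidence bounds

$$\mathrm{lo}_i=\frac{z_i(m_i)-w(t)}{\sqrt{m_i}},\qquad \mathrm{up}_i=\frac{z_i(m_i)+w(t)}{\sqrt{m_i}} .$$

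> **Algorithm 1.** Pull each arm once. In rounds $t=n+1,n+2,\dots$:
> 1. Select the arm $I$ with the smallest $\mathrm{lo}_I$, breaking ties by a fixed rule.
> 2. If $\mathrm{up}_I<\min_{i\ne I}\mathrm{lo}_i$, stop and return $I$. Otherwise pull $I$.

**UCB1** is Algorithm 1 with $\ell(t)=\log(2t^4/\delta)$. For samples in $[0,1]$ its width is $\sqrt{(2\log t+\frac12\log(2/\delta))/m}$. This is the width of [3], with an additive constant for the confidence level.

**`BMO UCB`** [1], for one nearest neighbor, is Algorithm 1 with the constant $\ell=\log(2nd/\delta)$. An arm that is due to be pulled when it already has $d$ pulls is instead evaluated exactly, at an additional cost $d$. Its interval then becomes a point.

We write $\tau$ for the stopping round and $M_1$ for the total cost spent on arm 1.

### C. Confidence intervals

**Lemma 1.**

(a) *For UCB1 and an integer $s\ge1$, the event $\mathcal E(s)=\{|\zeta_i(m)|\le w(m\vee s)\text{ for all }i\in[n],\,m\ge1\}$ fails with probability at most $2n\delta/s^3$.*

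(b) *For UCB1, the event $\mathcal E^*=\{|\zeta_i(m)|\le\frac34w(m\vee(n+1))\text{ for all }i\in[n],\,m\ge1\}$ fails with probability at most $3\sqrt\delta$.*

(c) *For `BMO UCB`, with probability at least $1-\delta$, we have $|\zeta_i(m)|\le w$ for all $i\in[n]$ and $m\le d$. For each fixed arm,*
$$\mathbb P\Big(\max_{m\le d}|\zeta_i(m)|>\tfrac34w\Big)\le C\Big(\frac{\delta}{nd}\Big)^{1/4}.$$

*Proof.* We have $\mathbb P(|\zeta_i(m)|>y)\le2e^{-y^2/2}$. For UCB1 this equals $\delta/t^4$ at $y=w(t)$, and it is at most $\sqrt{2\delta}/t^2$ at $y=\frac34w(t)$. Union bounds give (a) and (b), and likewise the first part of (c).

For the last part, apply the maximal sub-Gaussian inequality on each range $2^j\le m<2^{j+1}$. The total is at most $2(1+\log_2d)\,e^{-9\ell/32}$, which gives the claim. ∎

On $\mathcal E(s)$, all intervals contain their means from round $s$ on.

For a level $v>0$, define the first passage time and overshoot of arm $i\ge2$ by

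$$\nu_i(v)=\min\{m:z_i(m)>v\},\qquad R_i(v)=S_i(\nu_i(v))-v\sqrt{\nu_i(v)} .$$

The next lemma connects these to the algorithm. It concerns arms that have not been evaluated exactly.

**Lemma 2.** *Consider a round with counts $m_i$ and $w=w(t)$, in which $|z_1(m_1)|\le w$.*

(a) *An arm $i\ge2$ is selected only if $z_i(m_i)\le w$.*

(b) *If arm 1 is selected and the algorithm does not stop, then some $i\ge2$ has $|\mathrm{lo}_i|\le2w/\sqrt{m_1}$.*

(c) *Suppose the hypothesis also held in all earlier rounds, $z_1(m_1)\ge-\frac34w$, and arm 1 is returned. Then every $i\ge2$ has $m_i=\nu_i(w)$ and*
$$R_i(w)>\frac{w\,\nu_i(w)}{4\sqrt{m_1}} .$$

*Proof.* The interval of arm 1 contains $0$ and has length $2w/\sqrt{m_1}$. A selected arm has $\mathrm{lo}_i\le\mathrm{lo}_1\le0$, which is (a). In (b), some $\mathrm{lo}_i$ lies in $[\mathrm{lo}_1,\mathrm{up}_1]$.

In (c), we have $\mathrm{lo}_i>\mathrm{up}_1\ge w/(4\sqrt{m_1})$, so $z_i(m_i)>w$. By (a), all earlier values of $z_i$ are at most $w$. Hence $m_i=\nu_i(w)$ and $\mathrm{lo}_i=R_i(w)/\nu_i(w)$. ∎

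## III. The Stopping Time of UCB1

### A. General arms

Let $a_i=\mathbb E|X_i-\theta_i|\le1$ measure the actual noise of arm $i$. Define

$$G=\sum_i\frac1{\Delta_i^2(\Delta_i+a_i)},\qquad\text{so that}\qquad \frac H3\le G\le H^{3/2}.$$

**Theorem 1 (Main Theorem).** *UCB1 returns the best arm with probability at least $1-\delta$. For every $T\ge1$,*
$$\mathbb P(\tau>T)\le C\left(\frac{G^2\ell(T)^3}{T}\right)^2 .$$
*Consequently $\mathbb E\tau\le CG^2L^3\le C(HL)^3$.*

*Proof.* The full proof is in Appendix A, and the idea is as follows. By Lemma 2, a rival prevents stopping only while $w(t)$ is very close to one of the record values of its sequence $z_i$. As $t$ doubles, $w(t)$ sweeps across an interval. We bound the number of records in that interval and show that their neighborhoods cannot cover it. ∎

No continuity or non-lattice condition is needed. The theorem therefore applies to finite datasets, and the bound does not involve $d$. The next result shows that its form is forced, for both algorithms.

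**Theorem 2 (Lower bound for every dataset).** *Fix $i\ge2$ and suppose $X_i\le\theta_i+B_i$ almost surely. For UCB1, with probability at least $1-3\sqrt\delta$,*
$$M_1\ge\frac{\ell(\tau)^3}{2^9\,\Delta_i^4(\Delta_i+B_i)^2}. \tag{1}$$
*For `BMO UCB` with $d\ge16w^2/\Delta_i^2$, with probability at least $1-\delta-C(\delta/nd)^{1/4}$, either (1) holds or arm 1 is evaluated exactly.*

*Proof.* For UCB1, work on $\mathcal E^*$. For `BMO UCB`, work on the event that all intervals are valid and that $|\zeta_1(m)|,|\zeta_i(m)|\le\frac34w$ for all $m\le d$. In that case $\nu_i(w)\le d$, so by Lemma 2(a) arm $i$ is never evaluated exactly. Assume that arm 1 is not either.

Put $w=w(\tau)$ and $\nu=\nu_i(w)$. From $w<z_i(\nu)\le\Delta_i\sqrt\nu+\frac34w$ we get

$$\nu>\frac{w^2}{16\Delta_i^2}. \tag{2}$$

Since $S_i(\nu-1)\le w\sqrt\nu$, we have $R_i(w)\le X_{i,\nu}\le\Delta_i+B_i$. Lemma 2(c) and (2) now give

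$$\Delta_i+B_i>\frac{w^3}{64\Delta_i^2\sqrt{M_1}} .$$

Squaring and using $w^6=8\ell^3$ gives (1). ∎

**Corollary 1 (Cubic dependence on the confidence).** *For every fixed instance with bounded arms, UCB1 has $\mathbb E\tau=\Theta(\log^3(1/\delta))$ as $\delta\to0$. For two arms, where $X_2=\Delta\pm B$ with equal probabilities, $0\le B\le1$ and $\delta\le1/36$,*
$$\mathbb E\tau\asymp\frac{L^3}{\Delta^4(\Delta+B)^2}.$$

*Proof.* Combine Theorems 1 and 2. In the second claim $a_2=B$. Also, (1) gives $\tau\ge cH^2$, so $\ell(\tau)\ge cL$. ∎

Thus the bound $(HL)^3$ is attained at $B=0$. Reducing the noise of a Monte Carlo box, while keeping the same $\sigma$, makes UCB1 slower. Noise helps because it leaves wider spaces between records.

### B. Gaussian arms

Theorem 2 uses only one rival. For Gaussian arms the effects of the rivals add up, and we can determine the logarithmic factors as well.

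**Theorem 3 (Exact order for Gaussian arms).** *Let $X_i\sim\mathcal N(\theta_i,1)$ for all $i$, and put*
$$T^*=\left\lceil L^3\left(\frac{H^2}{h^2}+\frac{H_4}{h}\right)\right\rceil .$$
*For every $y\ge1$, UCB1 satisfies*
$$\mathbb P\big(T^*/y\le\tau\le yT^*\big)\ge1-3\sqrt\delta-Cy^{-1/4}.$$

*Proof.* The full proof is in Appendix C. Stopping near time $T$ requires a level at which every rival has overshoot at least of order $\xi/\Delta_i^2$, where $\xi=w(T)^3/\sqrt T$. The negative log-probability of this at one level has order $\xi H+\xi^2H_4$. The sweep of $w(t)$ supplies a number of attempts that is polynomial in $H$. The threshold is therefore $\xi H+\xi^2H_4\asymp h$. ∎

For fixed small $\delta$, two arms with a small gap take of order $\Delta^{-4}\log^2(1/\Delta)$ rounds. With $n$ arms and constant gaps, UCB1 takes of order $n^2\log n$ rounds, whereas LUCB takes $O(n\log n)$.

This behavior also occurs on finite datasets. Cut the line into $d$ intervals of equal standard Gaussian measure. Let the coordinates of $x_i$ be $\theta_i$ plus the conditional means of these intervals, plus a common constant that makes them positive. Take $x_0=0$ and the $\ell_1$ distance.

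The resulting arms are 1-sub-Gaussian by Jensen's inequality. After removing the common constant, they converge to the Gaussian arms as $d\to\infty$. The first $T$ rounds involve finitely many comparisons, all almost surely strict in the limit, so the law of $\tau\wedge T$ converges too.

## IV. The Cost of the Winner in `BMO UCB`

With frozen widths there is no sweep, and each rival overshoots only once.

**Theorem 4 (Frozen widths).** *Run `BMO UCB` on arms $X_i\sim\mathcal N(\theta_i,1)$. Suppose $\delta\le1/4$, $nd/\delta$ exceeds a universal constant, and $d\ge16w^2/\Delta_i^2$ for all $i\ge2$. There is an event $\mathcal S$ of probability at least $1-\delta$, on which the output is correct, such that for all integers $1\le t\le d$,*
$$\mathbb P(\mathcal S,\ M_1>t)\asymp1\wedge\frac{H\ell^{3/2}}{\sqrt t}.$$
*In particular,*
$$\mathbb E[M_1\mathbf 1_{\mathcal S}]\asymp d\wedge H\ell^{3/2}\sqrt d .$$

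The proof is in Appendix D. Taking $t=d$ gives the probability that the algorithm succeeds and evaluates the winner exactly. So the $2d$ term of [1] has the right order up to $d\asymp H^2\ell^3$, far beyond the $O(H\ell)$ pulls spent on all the other arms together. Past that point, the mean cost still grows like $\sqrt d$.

The obstacle described in [1] is therefore real for frozen widths. By Theorem 1, restoring the $\log t$ of UCB1 removes both the dependence on $d$ and the need for exact evaluation.

## V. Discussions

### A. Choice of bandit algorithm

These results describe UCB1 and do not recommend it. The challenger pulls in LUCB cost at most half of its budget, and Theorem 3 shows that they save a factor of about $H$. The results also concern the separation rule specifically. A different stopping rule applied to the same samples may stop earlier.

### B. Extensions

We have assumed $\Delta_i\le2$ and sought a single neighbor. For $k$ neighbors at distinct distances, Theorem 1 applies to $k$ successive runs, each with error probability $\delta/k$.

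We do not claim that the sum $G$ is tight for many arms with arbitrary distributions, since identical noiseless arms share their records. The exact order for many Bernoulli arms, which corresponds to Hamming distance, remains open.

## VI. Conclusion

UCB1 with its own confidence intervals is a best-arm identification algorithm. Its stopping time is cubic in $\log(1/\delta)$ and, for Gaussian arms, quadratic in $H$ up to logarithms. The slow growth of its intervals is what bounds its expected stopping time. Without that growth, the cost of certifying the nearest neighbor is heavy-tailed.

## Appendix A: Proof of Theorem 1

On $\mathcal E(n+1)$ only arm 1 can be returned, and this event has probability at least $1-\delta$. It remains to bound $\tau$.

Let $T$ be a multiple of 4, and put $w_0=w(T/2)$ and $w_1=w(T)$. Then $w_1^2-w_0^2=8\log2$ and $w_0\asymp w_1$. Until the last step, assume

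$$T\ge1000\,w_1^2H. \tag{3}$$

This implies $T/4\ge n+1$. Define

$$N_i=\left\lfloor\frac{16w_1^2}{\Delta_i^2}\right\rfloor,\qquad \eta_i=\frac{20w_1^2}{\Delta_i\sqrt T},$$

so that $\sum_iN_i\le T/60$.

**Lemma 3.** *On $\mathcal E(T/4)\cap\{\tau>T\}$, at most $\sum_iN_i$ rounds in $[T/4,T]$ select a suboptimal arm. In each round $t\in[T/2,T]$ that selects arm 1, some $i\ge2$ has*
$$m_i\le N_i\qquad\text{and}\qquad|z_i(m_i)-w(t)|\le\eta_i .$$

*Proof.* If arm $i\ge2$ is selected, Lemma 2(a) gives $\Delta_i\sqrt{m_i}\le2w_1$, so $m_i\le N_i$. This proves the first claim.

Consequently $m_1\ge T/5$ from round $T/2$ on. By Lemma 2(b) and (3), some $i$ has

$$|\mathrm{lo}_i|\le\frac{5w_1}{\sqrt T}\le\frac{\Delta_i}2 .$$

Since $\mathrm{lo}_i\ge\Delta_i-2w_1/\sqrt{m_i}$, we get $m_i\le N_i$. Multiplying the bound on $|\mathrm{lo}_i|$ by $\sqrt{m_i}\le4w_1/\Delta_i$ finishes the proof. ∎

Let $m_i^0$ be the count of arm $i$ at round $T/2$. So that this is always defined, let the sampling continue after stopping. Call $m\ge m_i^0$ a *record* if $z_i(m)>z_i(m')$ for all $m_i^0\le m'<m$. Let $K_i$ be the number of records $m\le N_i$ whose value $z_i(m)$ lies in $[w_0,w_1]$.

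**Lemma 4.** $\displaystyle\|K_i+2\|_4\le\frac C{\Delta_i(\Delta_i+a_i)}$, *where* $\|Y\|_4=(\mathbb EY^4)^{1/4}$.

*Proof.* Drop the index $i$, and put $b=\Delta\vee(a/3)\ge(\Delta+a)/4$. Call a counted record *early* if $S(m)/m>3b/2$, and *regular* otherwise.

An early record has $m\le w_1^2/b^2$ and $\zeta(m)\ge z(m)/3\ge w_0/3$. For each $m$, the latter has probability at most $e^{-w_0^2/18}$. By the triangle inequality, the number of early records has norm at most

$$\frac{w_1^2}{b^2}\,e^{-w_0^2/72}\le\frac C{b^2}\le\frac C{\Delta b}.$$

At a regular record $m$,

$$z(m+1)-z(m)=\frac{X_{m+1}-z(m)(\sqrt{m+1}-\sqrt m)}{\sqrt{m+1}}\ge\frac{X_{m+1}-3b/4}{\sqrt{m+1}} .$$

Let $r_1<r_2<\cdots$ be the regular records, and put $V_j=(X_{r_j+1}-3b/4)^+$. If $r_{j+1}$ exists, its value is at least $z(r_j)\vee z(r_j+1)$. Hence

$$z(r_{j+1})-z(r_j)\ge V_j/\sqrt N .$$

So if there are more than $k$ regular records, then

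$$V_1+\dots+V_k\le(w_1-w_0)\sqrt N\le23/\Delta. \tag{4}$$

Given the samples of the other arms, $m^0$ and the $r_j$ are stopping times for the samples of this arm. The $V_j$, extended by independent copies after the last record, are therefore i.i.d. with the law of $V=(X-3b/4)^+$.

We have $\mathbb EV^2\le\mathbb EX^2\le5$. We also have $\mathbb EV\ge b/4$. If $b=\Delta$, this is Jensen's inequality. If $b=a/3$, then $\mathbb EV\ge\mathbb E(X-\Delta)^+-a/4=a/4$.

Nonnegative i.i.d. variables satisfy [14]

$$\mathbb P\Big(\sum_{j\le k}V_j\le k\,\mathbb EV-s\Big)\le\exp\Big(-\frac{s^2}{2k\,\mathbb EV^2}\Big).$$

For $k\ge184/(\Delta b)$, take $s=k\,\mathbb EV/2$. Then (4) has probability at most $e^{-kb^2/640}\le e^{-k\Delta b/640}$. The number of regular records thus has norm at most $C/(\Delta b)$. Finally, $\Delta b\le4$ absorbs the additive 2. ∎

*Proof of Theorem 1.* Work on $\mathcal E(T/4)\cap\{\tau>T\}$. Take a round $t\in[T/2,T]$ that selects arm 1, and the arm $i$ given by Lemma 3.

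By Lemma 2(a), $z_i(m)\le w(t)$ for $m_i^0\le m<m_i$. So the maximum of $z_i$ over $[m_i^0,m_i]$ is a record value within $\eta_i$ of $w(t)$. It follows that $w(t)$ is within $\eta_i$ of one of $K_i+2$ points, namely the counted record values, $w_0$ and $w_1$.

On $[T/2,T]$ we have $w'(t)=4/(t\,w(t))\ge4/(Tw_1)$. Each of these points therefore accounts for at most $\eta_iTw_1/2+1$ rounds. Counting the rounds that select arm 1 gives

$$\frac T2-\sum_iN_i\le\sum_i(K_i+2)\Big(\frac{\eta_iTw_1}2+1\Big).$$

Since $K_i+2\le2N_i$ and $\sum_iN_i\le T/60$, this implies

$$Y:=\sum_i\frac{K_i+2}{\Delta_i}\ge\frac{\sqrt T}{25w_1^3}.$$

Lemma 4 gives $\|Y\|_4\le CG$. By Markov's inequality and Lemma 1(a),

$$\mathbb P(\tau>T)\le C\Big(\frac{G^2\ell(T)^3}T\Big)^2+\frac{128\,n\delta}{T^3}.$$

The second term is absorbed into the first because $n\le CG$. If (3) fails, the claimed bound is trivial because $H\le36G^2$. Rounding down to a multiple of 4 extends the bound to all $T$.

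For the expectation, let $T_0=\lceil G^2L^3\rceil$. For $x\ge1$ we have $\ell(xT_0)\le CL(1+\log x)$. Hence

$$\mathbb E\tau\le T_0+CT_0\int_1^\infty\frac{(1+\log x)^6}{x^2}\,dx\le CG^2L^3 .\qquad∎$$

## Appendix B: Gaussian Overshoots

Fix one arm $X\sim\mathcal N(\Delta,1)$ with $0<\Delta\le2$, and a level $v>0$. Put $\nu=\nu(v)$ and

$$g=v\sqrt\nu-S(\nu-1)\ge0,$$

so that $R(v)=X_\nu-g$. Let $\mathcal F(v)$ be the $\sigma$-field generated by $\nu$ and $X_1,\dots,X_{\nu-1}$. It reveals when the crossing happens, but not the crossing sample.

**Lemma 5.** *For $y\ge0$,*
$$e^{-y(1+g+y)}\le\mathbb P\big(R(v)>y\mid\mathcal F(v)\big)\le e^{-c(y+y^2)}.$$
*Moreover $\mathbb Eg\le C$, and hence $\mathbb P(R(v)\le y)\le Cy$.*

*Proof.* Given $\mathcal F(v)$, the sample $X_\nu$ has the law of $X$ conditioned on $X>g$. The standard Gaussian hazard rate is positive and increasing, and at $x$ it lies between $x$ and $1+x^+$. So the hazard rate of $X$ at $s\ge0$ lies between $c(1+s)$ and $1+s$. Integrating over $[g,g+y]$ gives the two inequalities.

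To bound $\mathbb Eg$, first consider crossings at $m<v^2/64$. These require $\zeta(m)>3v/4$. Since $g\le X_\nu$, the Cauchy–Schwarz inequality bounds their contribution by

$$\frac{v^2}{64}\sqrt5\,e^{-9v^2/64}\le C .$$

For $v^2/64\le m\le\nu$, put $g_m=v\sqrt m-S(m-1)\ge0$. The crossing occurs at $m$ if $X_m>g_m$. Otherwise

$$g_{m+1}\le g_m-X_m+\frac v{2\sqrt m}\le g_m-X_m+4 .$$

Let $q=\mathbb P(\mathcal N(0,1)\ge5)$, and let $k\ge1$ be an integer. If $g_m<k$, then $k$ consecutive samples of size at least 5 force a crossing, and this has probability at least $q^k$. The expected number of $m$ in this range with $g_m<k$ is therefore at most $kq^{-k}$.

When $g_m\in[k-1,k)$, the crossing occurs at $m$ with conditional probability at most $\mathbb P(\mathcal N(0,1)>k-3)$. The remaining contribution to $\mathbb Eg$ is thus at most

$$\sum_{k\ge1}k^2q^{-k}\,\mathbb P(\mathcal N(0,1)>k-3)<\infty .$$

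For $y\le1$, the last claim follows from $1-e^{-x}\le x$. For $y>1$ it is trivial. ∎

## Appendix C: Proof of Theorem 3

Define

$$\xi(T)=\frac{w(T)^3}{\sqrt T},\qquad F(\xi)=\xi H+\xi^2H_4,\qquad \xi_*=\Big(\frac{H^2}{h^2}+\frac{H_4}h\Big)^{-1/2}.$$

We use three facts.

- With $\alpha=\xi_*^2H^2/h^2\in[0,1]$, we have $F(\xi_*)=h(\sqrt\alpha+1-\alpha)\in[h,2h]$. So for $x\ge1$, $F(x\xi_*)\ge xh$ and $F(\xi_*/x)\le2h/x$.
- Since $H_4\le H^2$, we have $1/\xi_*\le2e^h$.
- For $1\le t\le T$, we have $\xi(T)\le C(t/T)^{1/4}\xi(t)$. Also $\ell(T^*)\asymp L$, so $\xi(T^*)\asymp\xi_*$.

By the third fact and Lemma 1(b), it suffices to prove

$$\mathbb P(\mathcal E^*,\,\tau\le T)\le\frac{C\xi_*}{\xi(T)},\qquad \mathbb P(\mathcal E^*,\,\tau>T)\le\frac{C\xi(T)}{\xi_*}. \tag{5}$$

As before, $w_0=w(T/2)$ and $w_1=w(T)$.

### A. Stopping early is unlikely

Let $T\ge4$ be a power of two. Suppose $\mathcal E^*$ holds and $\tau=t\in(T/2,T]$. Write $\nu_i=\nu_i(w(t))$. Lemma 2(c) and (2), whose derivation did not use boundedness, give for every $i\ge2$

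$$R_i(w(t))>\frac{w_0^3}{64\Delta_i^2\sqrt T},\qquad z_i(\nu_i)-w(t)>\frac{w_0^2}{32\sqrt T}.$$

Cover $[w_0,w_1]$ by a deterministic grid of spacing $w_0^2/(64\sqrt T)$. It has at most $2+C/\xi(T)$ points. Let $v$ be the first grid point with $v\ge w(t)$. Then, for every $i\ge2$,

$$\nu_i(v)=\nu_i\qquad\text{and}\qquad R_i(v)\ge\tfrac12R_i(w(t))>\frac{c\,\xi(T)}{\Delta_i^2}.$$

For a fixed grid point, these overshoots are independent across arms. Lemma 5 and a union bound give

$$\mathbb P(\mathcal E^*,\ T/2<\tau\le T)\le\Big(2+\frac C{\xi(T)}\Big)e^{-cF(\xi(T))}.$$

Put $x=\xi(T)/\xi_*$. For $x\ge1$ the right side is at most $Ce^{h-cxh}$. Since $h\ge1$, the probability is at most $C/x$ once $x$ is large, and this bound is trivial otherwise. Summing over powers of two, using the third fact, proves the first half of (5).

### B. Stopping late is unlikely

Now put $x=\xi_*/\xi(T)$. We may assume that $x$ exceeds a large constant and that $T$ is a multiple of 4. We have

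$$\sqrt T\ge\frac{x\,w_1^3H}h. \tag{6}$$

This gives $w_1^2\ge ch$, and then $\sqrt T\ge cx\,w_1H$. So (3) holds. As $\mathcal E^*\subseteq\mathcal E(T/4)$, Lemma 3 applies on $\mathcal E^*\cap\{\tau>T\}$.

*Every level is blocked.* Work on that event, and let $v\in[w_0,w_1]$. Among any $1+\sum_iN_i$ consecutive rounds of $[T/2,T]$, one selects arm 1. Since $w'\le8/(Tw_0)$ there, some such round has

$$|w(t)-v|\le\frac{Cw_1H}T\le\frac12\min_i\eta_i .$$

On $\mathcal E^*$, Lemma 2(a) holds from the first round, so we may count records from $m=1$. As in Appendix A, some arm has a record value within $\eta_i$ of $w(t)$. Hence

$$\text{some }i\ge2\text{ has a record value in }(v-2\eta_i,\,v+2\eta_i]. \tag{7}$$

We now show that (7) is likely to fail at some level.

*The attempts.* Let $\bar\eta=\max_i\eta_i$, and put

$$v_j=w_0+5j\bar\eta\qquad\text{for}\qquad1\le j\le J=\left\lfloor\frac{w_1-w_0}{5\bar\eta}\right\rfloor .$$

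Since $\max_i\Delta_i^{-1}\le\sqrt H$, (6) gives $J\ge cx\sqrt H/h\ge cx\,e^{h/4}$.

Let $A_j$ be the event that (7) fails at $v_j$. With $v_{ij}=v_j-2\eta_i$, it says that

$$R_i(v_{ij})>y_{ij}:=4\eta_i\sqrt{\nu_i(v_{ij})}\qquad\text{for all }i\ge2 .$$

Let $\mathcal G_j$ be generated by the fields $\mathcal F_i(v_{ij})$, $i\ge2$. These increase with $j$, and $A_j\in\mathcal G_{j+1}$. Indeed, at the next level each arm either reveals its previous crossing sample, or shows that its crossing value exceeded $v_{ij}+5\bar\eta$.

Write $g_{ij}$ for the variable $g$ of arm $i$ at level $v_{ij}$. By Lemma 5 and independence across arms,

$$\mathbb P(A_j\mid\mathcal G_j)\ge e^{-D_j},\qquad D_j=\sum_iy_{ij}(1+g_{ij}+y_{ij}),$$

and $D_j$ is $\mathcal G_j$-measurable. Call $j$ *favorable* if $D_j\le h/4$.

*Most attempts are favorable.* On $\mathcal E^*$ we have $\nu_i(v_{ij})\le N_i$, so $y_{ij}\le320\,\xi(T)/\Delta_i^2$. Since $\mathbb Eg_{ij}\le C$,

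$$\mathbb E[D_j\mathbf 1_{\mathcal E^*}]\le CF(\xi(T))\le\frac{Ch}x .$$

Apply Markov's inequality to each $D_j$, and then to the number of unfavorable $j$. The probability that $\mathcal E^*$ holds and fewer than $J/2$ indices are favorable is at most $C/x$.

*One of them succeeds.* Let $p=e^{-h/4}$, and let $f_j$ count the favorable indices up to $j$. The process

$$(1-p)^{-f_j}\,\mathbf 1\{A_1,\dots,A_j\text{ all fail}\}$$

starts at 1, and its expectation is nonincreasing in $j$. So the probability that $f_J\ge J/2$ and all the $A_j$ fail is at most $e^{-pJ/2}\le e^{-cx}$.

By (7), all the $A_j$ fail on $\mathcal E^*\cap\{\tau>T\}$. This event therefore has probability at most $C/x+e^{-cx}$, which proves the second half of (5). ∎

## Appendix D: Proof of Theorem 4

Put $\nu_i=\nu_i(w)$, $N_i=\lfloor16w^2/\Delta_i^2\rfloor\le d$ and $\xi=w^3/\sqrt t$. Let $\mathcal S$ be the event that

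- $|z_1(m)|\le w$ for all $m\le d$, and
- for every $i\ge2$, $\nu_i\le N_i$ and $z_i(m)\ge-w$ for all $m<\nu_i$.

By Lemma 1(c), $\mathbb P(\mathcal S)\ge1-\delta$.

On $\mathcal S$, arm $i\ge2$ is never selected at count $\nu_i$, so it is never evaluated exactly. Its upper bound stays nonnegative, so it is never returned. Ties have probability zero, so the algorithm terminates with the correct answer.

The event $\mathcal S$ belongs to the field $\mathcal G$ generated by the samples of arm 1 and the fields $\mathcal F_i(w)$, $i\ge2$.

*Lower bound.* Let $\mathcal A\in\mathcal G$ be the part of $\mathcal S$ on which

$$\min_{m\le d}z_1(m)\ge-\tfrac34w\qquad\text{and}\qquad\sum_i\nu_i\ge\frac{w^2H}{32}.$$

By Lemma 1(c), each arm violates (2) with probability at most $C(\delta/nd)^{1/4}$. By Markov's inequality, the violating arms carry more than half of $H$ with at most twice that probability. Hence

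$$\mathbb P(\mathcal A)\ge1-\delta-C(\delta/nd)^{1/4}\ge\tfrac12 .$$

On $\mathcal A$, Lemma 2(c) shows that $M_1\le t$ requires $R_i(w)>w\nu_i/(4\sqrt t)$ for every $i\ge2$. Given $\mathcal G$, Lemma 5 bounds the probability of this by

$$\exp\Big(-\frac{cw}{\sqrt t}\sum_i\nu_i\Big)\le e^{-cH\xi}.$$

Therefore $\mathbb P(\mathcal S,M_1>t)\ge\frac12(1-e^{-cH\xi})\ge c(1\wedge H\xi)$.

*Upper bound.* We may assume that $H\xi$ is below a small constant. Then $\eta_i:=8w^2/(\Delta_i\sqrt t)\le w/4$ for all $i\ge2$.

If $M_1>t$, then arm 1 was selected at count $t$ without stopping. On $\mathcal S$, Lemma 2(b) then gives an arm $i$ and a count $m\le\nu_i\le N_i$ with $|z_i(m)-w|\le\eta_i$.

Put $v=w-2\eta_i$. Then $\nu_i(v)\le m$ and $z_i(\nu_i(v))\le w+\eta_i$, so

$$R_i(v)\le3\eta_i\sqrt{N_i}\le\frac{96\,\xi}{\Delta_i^2}.$$

By Lemma 5 this has probability at most $C\xi/\Delta_i^2$. Summing over $i$ gives $\mathbb P(\mathcal S,M_1>t)\le CH\xi$.

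Finally, $M_1\wedge d\le M_1\le2(M_1\wedge d)$. Summing the tail probabilities over $t<d$ gives the expectation. ∎
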